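\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal Pathwise Accuracy of the\\ Metropolis-Adjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bou-Rabee and Vanden-Eijnden proved that the Metropolis-adjusted Langevin algorithm (MALA), started from equilibrium, has mean-square order $3/4$. We show that the same Markov chain has mean-square order one once it is suitably coupled to the diffusion. We also determine the best $L^p$ order over all couplings in dimension $n$. It is $\min\{1,\frac12+\frac3{2p}+\frac3{2n}\}$ at fixed times and $\min\{1,\frac12+\frac1{2p}+\frac3{2n}\}$ for the maximum over the time grid. For the usual coupling the exact order is $\frac12+\frac1{2p}$. The results hold out of equilibrium, with or without truncation of the drift. They need no one-sided Lipschitz condition and cover Lennard-Jones and repulsive Coulomb interactions.
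\end{abstract}

\section{Introduction}

\paragraph{Purpose of the Paper.}
MALA samples the Gibbs measure exactly, and it also approximates overdamped Langevin dynamics. This paper answers two questions about the approximation:
\begin{description}
\item[(i)] How large is the error when the proposals use the Brownian increments of the SDE?
\item[(ii)] How small can the error be if the chain and the SDE may be coupled in any way?
\end{description}
Both answers consist of matching upper and lower bounds in every $L^p$, $1\le p<\infty$.

\paragraph{Motivation.}
Bou-Rabee and Vanden-Eijnden \cite{BV} obtained mean-square order $3/4$ in setting (i), for smooth potentials with a one-sided Lipschitz force. For MALA they require an equilibrium start. For other initial conditions they use the truncated algorithm MALTA of \cite{RT}. Their hypotheses exclude the singular potentials of molecular dynamics.

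Later work established accuracy in law \cite{BHV,BDV} and error bounds for transport coefficients \cite{FHS}. The closest result on strong accuracy is due to Fathi and Stoltz \cite{FS}. On a compact space they reach order one with a different chain, whose proposal uses third derivatives of the potential. For MALA itself, $3/4$ is the best mean-square order we know of, and the evidence for its sharpness in \cite{BV,FS} is numerical.

A simulation rarely comes with a prescribed Brownian path. What matters is whether the computed trajectory is close to some correctly distributed solution, which is question (ii). Changing the coupling to improve a pathwise rate is an idea in the tradition of Koml\'os, Major and Tusn\'ady, developed for unadjusted schemes in \cite{Da,AJK,FL}. A Metropolized chain poses a new difficulty. Its kernel has an atom, so the law of its path is not absolutely continuous. This atom is the source of the dimension in our exponents.

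\paragraph{Organization of the Paper.}
The theorems are stated in \S\ref{sec:main} and illustrated in \S\ref{sec:ex}. The upper bounds are proved in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}. After the conclusion in \S\ref{sec:concl}, three auxiliary lemmas are proved in \S\ref{sec:aux}.

\section{Main Results}\label{sec:main}

\subsection{Overdamped Langevin}

Let $U:\R^n\to[1,\infty]$ be a potential with domain $\cO=\{U<\infty\}$, let $\beta>0$, and let $W$ be a Brownian motion independent of $Y(0)$. The SDE
\begin{equation}\label{sde}
dY=-\nabla U(Y)\,dt+\sqrt{2/\beta}\,dW
\end{equation}
has generator $L=-\nabla U\cdot\nabla+\beta^{-1}\Delta$ and Gibbs measure $\mu\propto e^{-\beta U}dx$.

We work under Assumption~\ref{sa} in \S\ref{sec:prelim}. It follows from the structural assumptions of \cite{BV}, and it allows the initial law to be $\mu$ or any point mass in $\cO$.

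\paragraph{MALA and MALTA.}
Fix $T>0$. For a step size $h$ put
\[
t_k=kh,\qquad N=\lfloor T/h\rfloor,\qquad \sigma=\sqrt{2h/\beta},\qquad \eps=h^{3/2}.
\]
Call the inputs $(\xi_k,\zeta_k)_{k\ge0}$ \emph{admissible} if the $\xi_k$ are standard Gaussian in $\R^n$, the $\zeta_k$ are uniform on $(0,1)$, and all of them and $X_0$ are independent. The chain is
\begin{equation}\label{mala}
X^*_{k+1}=X_k-hg_h(X_k)+\sigma\xi_k,\qquad
X_{k+1}=\begin{cases}X^*_{k+1}&\text{if }\zeta_k<\alpha_h(X_k,X^*_{k+1}),\\ X_k&\text{otherwise.}\end{cases}
\end{equation}
Here $\alpha_h(x,y)=0$ for $y\notin\cO$, and otherwise
\[
\alpha_h(x,y)=1\wedge\frac{e^{-\beta U(y)}q_h(y,x)}{e^{-\beta U(x)}q_h(x,y)},\qquad
q_h(x,y)=\frac{e^{-|y-x+hg_h(x)|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}.
\]
MALA has $g_h=\nabla U$, and MALTA has $g_h=\nabla U/(1\vee h|\nabla U|)$. Every result below holds for both. All admissible inputs produce the same law for the chain, which is reversible with respect to $\mu$.

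\paragraph{Error Criteria.}
Writing $\|\cdot\|_p$ for the $L^p$ norm, set
\[
\cE_p=\max_{k\le N}\|X_k-Y(t_k)\|_p,\qquad
\cE_p^*=\Big\|\max_{k\le N}|X_k-Y(t_k)|\Big\|_p .
\]
The estimates of \cite{BV,FS} are to be read as bounds on $\cE_2$, since between grid times $Y$ moves by order $h^{1/2}$. Our upper bounds on $\cE_p$ and $\cE_p^*$ extend to all $t\le T$ for the interpolant $X_k+\sqrt{2/\beta}\,(W(t)-W(t_k))$, which adds an error of at most $h\sup_t|\nabla U(Y(t))|$.

\subsection{Orders of Accuracy}

\paragraph{Main Result I: The Synchronous Coupling.}
In the coupling of \cite{BV}, $X_0=Y(0)$, $\xi_k=h^{-1/2}(W(t_{k+1})-W(t_k))$, and the $\zeta_k$ are independent of $(X_0,W)$.

\begin{theorem}[Exact Synchronous Order]\label{thm:sync}
Suppose Assumption~\ref{sa} holds and let $1\le p<\infty$. There are $c,C,h_c>0$ such that, for $h<h_c$, the synchronous coupling satisfies
\[
c\,h^{\frac12+\frac1{2p}}\le\cE_p\le\cE_p^*\le C\,h^{\frac12+\frac1{2p}}.
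\]
\end{theorem}

The case $p=2$ contains Theorems 2.1 and 2.2 of \cite{BV}. It removes the equilibrium restriction for MALA, moves the maximum inside the expectation, and proves that $3/4$ is sharp for this coupling. A better order for the same chain therefore requires another coupling.

\paragraph{Main Result II: The Optimal Coupling.}
Define
\[
\nu_p=\min\Big\{1,\ \frac12+\frac3{2p}+\frac3{2n}\Big\},\qquad
\nu_p^*=\min\Big\{1,\ \frac12+\frac1{2p}+\frac3{2n}\Big\}.
\]

\begin{theorem}[Improved Strong Accuracy]\label{thm:block}
Suppose Assumption~\ref{sa} holds, let $X_0=Y(0)$, and fix an integer $m\ge2$. For every sufficiently small $h$ there are admissible inputs such that, for all $1\le p<3m-2$,
\[
\cE_p\le Ch^{\nu_p},\qquad \cE_p^*\le Ch^{\nu_p^*},\qquad
\Big\|\max_{i\le N/m}|X_{im}-Y(t_{im})|\Big\|_p\le Ch,
\]
with $C$ independent of $h$. The inputs for steps $im,\dots,im+m-1$ are functions of $X_{im}$, the increments of $W$ over these $m$ steps, and one auxiliary uniform variable. In particular, $m=2$ gives $\cE_2\le Ch$ in every dimension.
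\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Suppose Assumption~\ref{sa} holds and let $1\le p<\infty$. There are $c,h_c>0$ such that, for $h<h_c$, every coupling of the chain \eqref{mala} and the solution of \eqref{sde} with the given initial law satisfies
\[
\cE_p\ge c\,h^{\nu_p},\qquad \cE_p^*\ge c\,h^{\nu_p^*}.
\]
\end{theorem}

The lower bounds hold for every potential in the class, with no nondegeneracy hypothesis.

\section{Illustration}\label{sec:ex}

\subsection{The Mean-Square Orders}

For $p=2$ the theorems give the following exact orders.
\begin{center}
\begin{tabular}{l|cc}
 & $\cE_2$ & $\cE_2^*$\\\hline
synchronous coupling & $3/4$ & $3/4$\\
best coupling, $n\le6$ & $1$ & $1$\\
best coupling, $n\ge7$ & $1$ & $3/4+3/(2n)$
\end{tabular}
\end{center}

Here is an informal explanation. A step is rejected with probability of order $\eps$, so a run contains a rejection with probability of order $h^{1/2}$. In the synchronous coupling a rejection loses a whole increment, of size $\sigma$, and the error persists. A better coupling matches rejections with the shortest Brownian increments. These fill a ball of radius about $\sigma\eps^{1/n}$, and no smaller ball has enough mass. The remaining discrepancy is then cancelled by a neighbouring step.

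\subsection{Singular Potentials}

For particles $x_1,\dots,x_P\in\R^d$ with $r_{ij}=|x_i-x_j|$, take
\[
U=C_0+\sum_i|x_i|^2+\sum_{i<j}\big(r_{ij}^{-12}-r_{ij}^{-6}\big),
\]
with $C_0$ large. If $r=\min r_{ij}$, then $U\ge c(1+|x|^2+r^{-12})$, so Assumption~\ref{sa}(A) holds with $\kappa=2$.

As in \cite{LM}, let $v_i=\sum_{j\ne i}(x_i-x_j)/r_{ij}$. Monotonicity of $z\mapsto z/|z|$ gives $(x_i-x_j)\cdot(v_i-v_j)\ge2r_{ij}$. Differentiating $U$ in the bounded direction $v$ therefore yields
\[
|\nabla U|\ge cr^{-13}-Cr^{-7}-C|x|,\qquad\text{hence}\qquad r^{-26}\le C(|\nabla U|^2+U).
\]
Since $\|D^2U\|\le C(1+r^{-14})$, conditions (B) and (C) follow. The same argument applies to the pair potential $r_{ij}^{-1}$, with $\kappa=4$. For $d\ge2$ neither force is one-sided Lipschitz.

\section{Upper Bounds}\label{sec:upper}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Structural Assumptions.}
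Let $\lambda(x)=\max\{0,-\lambda_{\min}(D^2U(x))\}$.

\begin{assumption}\label{sa}
The set $\cO$ is open and nonempty, $U\in C^3(\cO)$, and the sets $\{U\le E\}$, $E<\infty$, are compact. There are $K,\kappa\ge1$ and $c_0>0$ such that:
\begin{description}
\item[A)] $|x|+|\nabla U|+\|D^2U\|+\|D^3U\|\le KU^\kappa$ on $\cO$;
\item[B)] $\Delta U\le\frac\beta2|\nabla U|^2+KU$ on $\cO$;
\item[C)] for every $\delta>0$ there is $C_\delta$ with $\lambda\le\delta(|\nabla U|^2+U)+C_\delta$ on $\cO$;
\item[D)] the common initial law of $X$ and $Y$ satisfies $\E e^{c_0U(X_0)}\le K$.
\end{description}
\end{assumption}

If a potential satisfies parts (A), (D) and (E) of \cite[Assumption 4.1]{BV}, then after adding $1$ it satisfies (A)--(C) here, with $\kappa=1$ and $\lambda$ bounded. By (A), the measure $\mu$ satisfies (D) for any $c_0<\beta$. Bounding the Hessian by a small multiple of $|\nabla U|^2$ is the condition used for singular potentials in \cite{HM}.

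Throughout, $h$ is sufficiently small. Constants $C$ may depend on $U,\beta,n,T,m$ and on moment exponents. In this section they depend on the initial law only through (D). We write $O(h^\infty)$ for a quantity that is $O(h^j)$ for every $j$, and $\gamma$ for the standard Gaussian measure on the Euclidean space at hand. Put
\[
V=U^\kappa,\qquad V_*=\sup_{t\le T+1}V(Y(t)).
\]

\begin{lemma}[Moments of the Solution]\label{lem:sol}
Equation \eqref{sde} has a unique global solution in $\cO$. The variables $V_*$ and $\exp\int_0^{T+1}\lambda(Y(t))\,dt$ have finite moments of all orders.
\end{lemma}

The proof is in \S\ref{sec:aux}.

\paragraph{Localization.}
As in \cite{BHV}, we use sublevel sets that grow as $h\to0$:
\[
\cO_h(j)=\{U\le jh^{-1/(20\kappa)}\}.
\]
If $x\in\cO_h(3)$ and $|y-x|\le h^{1/4}$, then
\begin{equation}\label{loc}
\begin{gathered}
U(y)\le U(x)+1,\\
|\nabla U(y)|+\|D^2U(y)\|+\|D^3U(y)\|\le CV(x)\le Ch^{-1/20}.
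\end{gathered}
\end{equation}
Indeed, follow the segment from $x$ to $y$. While $U\le U(x)+1$, the segment stays in a compact subset of $\cO$ and (A) gives the derivative bound. The total increase of $U$ is then at most $Ch^{1/5}<1$, so the level $U(x)+1$ is never reached.

In particular $h|\nabla U(y)|\le\sigma\le1$, so $g_h(y)=\nabla U(y)$. Also, $x\in\cO_h(j)$ with $j\le3$ implies $y\in\cO_h(j+1)$.

\paragraph{Rejection Probability.}
Let
\[
r_h(x,\xi)=1-\alpha_h(x,x-hg_h(x)+\sigma\xi),\qquad \rho_h(x)=\int r_h(x,\xi)\,\gamma(d\xi).
\]
The next lemma is a localized form of an expansion found in \cite{BV,FHS}. It is proved in \S\ref{sec:aux}.

\begin{lemma}[Rejection Probability]\label{lem:rej}
For $x\in\cO_h(3)$,
\begin{align*}
r_h(x,\xi)&\le CV(x)^2\eps(1+|\xi|)^3&&\text{if }|\xi|\le h^{-1/8},\\
r_h(x,\xi)&\le CV(x)^2\eps(1+|\xi|)^{12}&&\text{for all }\xi,
\end{align*}
and so $\rho_h(x)\le CV(x)^2\eps$. Moreover $r_h/\eps\to\Theta_+=\max\{\Theta,0\}$ locally uniformly on $\cO\times\R^n$, where
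\[
\Theta(x,\xi)=\sqrt{\beta/2}\,\langle D^2U(x)\nabla U(x),\xi\rangle-\frac{1}{3\sqrt{2\beta}}\,D^3U(x)[\xi,\xi,\xi].
\]
\end{lemma}

\subsection{MALA and its Stability}

The acceptance rule itself limits the growth of the energy. This takes the place of geometric ergodicity and of the equilibrium start.

\begin{lemma}[Pathwise Energy Bound]\label{lem:energy}
Almost surely,
\[
U(X_{k+1})\le U(X_k)+\beta^{-1}\big(\tfrac12|\xi_k|^2+\log(1/\zeta_k)\big).
\]
Consequently $\|\max_{k\le N}|X_k|\|_q\le Ch^{-\kappa}$ for every $q<\infty$.
\end{lemma}

\begin{proof}
There is nothing to prove at a rejected step. For a proposal from $x$ to $y$ we have $q_h(y,x)/q_h(x,y)\le e^{|\xi_k|^2/2}$. Acceptance therefore implies
\[
\zeta_k<\exp\big(-\beta(U(y)-U(x))+|\xi_k|^2/2\big).
\]
For the second claim, sum over $k$ and use (A) and (D).
\end{proof}

Now group the steps into blocks of length $m\ge1$. Put $M=\lceil N/m\rceil$ and
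\[
s_i=t_{im},\qquad x_i=X_{im},\qquad y_i=Y(s_i),\qquad e_i=x_i-y_i.
\]
Define the defect of a block and a cutoff by
\begin{align*}
d_i&=x_{i+1}-x_i+mh\nabla U(x_i)-\sqrt{2/\beta}\,\big(W(s_{i+1})-W(s_i)\big),\\
\chi_i&=\one\{y_i\in\cO_h(1),\ |e_i|\le h^{1/4}\}.
\end{align*}
Let $S^*=\max_{i\le M}|\sum_{l<i}\chi_ld_l|$. By \eqref{loc},
\begin{equation}\label{chi}
\chi_i=1\quad\Longrightarrow\quad x_i\in\cO_h(2)\ \text{ and }\ V(x_i)\le2^\kappa V_*.
\end{equation}

The following lemma uses two known devices. Exponential integrability replaces monotonicity, as in \cite{HJ}. A polynomial bound disposes of a very rare bad event, as in \cite{Jo}, which treats the unadjusted Euler scheme for one-sided Lipschitz drifts.

\begin{lemma}[From Defects to Errors]\label{lem:stab}
Let the inputs be admissible and $X_0=Y(0)$. Suppose $\|S^*\|_q\le C_qh^{1/2}$ for all $q<\infty$. Then there are a function $\Lambda$ of $(X_0,W)$, with all moments bounded uniformly in $h$, and an event $\Omega_h$ with $\PP(\Omega_h^c)=O(h^\infty)$, on which
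\[
\chi_0=\dots=\chi_M=1,\qquad \max_{i\le M}|e_i|\le\Lambda(h+S^*).
\]
Furthermore $\|\one_{\Omega_h^c}\max_{k\le N}|X_k-Y(t_k)|\|_q=O(h^\infty)$ for all $q<\infty$.
\end{lemma}

\begin{proof}
Let $\omega_i=\int_{s_i}^{s_{i+1}}(\nabla U(Y(t))-\nabla U(y_i))\,dt$. By It\^o's formula,
\[
\omega_i=\int_{s_i}^{s_{i+1}}(s_{i+1}-t)\Big[L\nabla U(Y)\,dt+\sqrt{2/\beta}\,D^2U(Y)\,dW\Big].
\]
The Burkholder--Davis--Gundy inequality, (A) and Lemma~\ref{lem:sol} show that $\omega^*=\max_{i\le M}|\sum_{l<i}\omega_l|$ satisfies $\|\omega^*\|_q\le Ch$. With $C_1$ a large constant, set
\[
\Lambda_0=1+C_1V_*\exp\int_0^{T+1}(\lambda(Y)+1)\,dt,\qquad \Lambda=\Lambda_0(1+\omega^*/h).
\]
Let $\Omega_h$ be the event on which
\begin{itemize}
\item $Y(t)\in\cO_h(1)$ for all $t\le T+1$;
\item $|Y(t)-y_i|\le h^{1/4}$ for all $i<M$ and $t\in[s_i,s_{i+1}]$;
\item $\Lambda(h+S^*)\le h^{1/4}$.
\end{itemize}
Markov's inequality and Gaussian tail bounds give $\PP(\Omega_h^c)=O(h^\infty)$.

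Work on $\Omega_h$, and suppose inductively that $\chi_l=1$ for all $l<i$. For such $l$,
\[
e_{l+1}=(I-mhH_l)e_l+d_l+\omega_l,\qquad H_l=\int_0^1D^2U(y_l+ue_l)\,du.
\]
By \eqref{loc}, $\|H_l\|\le CV_*$, $mh\|H_l\|\le1$, and $\|H_l-D^2U(Y(t))\|\le1$ for $t\in[s_l,s_{l+1}]$. Since $H_l$ is symmetric, the operator norm satisfies
\[
\|I-mhH_l\|\le\exp\int_{s_l}^{s_{l+1}}(\lambda(Y)+1)\,dt.
\]
Put $S_l=\sum_{j<l}(d_j+\omega_j)$. Then
\[
e_{l+1}-S_{l+1}=(I-mhH_l)(e_l-S_l)-mhH_lS_l .
\]
Iterating from $e_0=S_0=0$ gives
\[
|e_i|\le\Lambda_0\max_{l\le i}|S_l|\le\Lambda(h+S^*)\le h^{1/4}.
\]
Thus $\chi_i=1$, which closes the induction. The last claim follows from Lemmas~\ref{lem:sol} and~\ref{lem:energy} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sync}]
Take $m=1$. If $\chi_k=1$, then $d_k=0$ at an accepted step and $d_k=h\nabla U(X_k)-\sigma\xi_k$ at a rejected one. By \eqref{chi} and Lemma~\ref{lem:rej},
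\[
\chi_k|d_k|\le D_k:=\sigma(1+|\xi_k|)\,\one\big\{1-\zeta_k\le CV_*^2\eps(1+|\xi_k|)^{12}\big\}.
\]
Given $(X_0,W)$, the $D_k$ are independent. Rosenthal's inequality for independent nonnegative variables states that
\[
\E\Big(\sum D_k\Big)^p\le C_p\Big[\Big(\sum\E D_k\Big)^p+\sum\E D_k^p\Big],\qquad p\ge1.
\]
Apply it conditionally. Since $(N\sigma\eps)^p+N\sigma^p\eps\le Ch^{(p+1)/2}$, we get
\[
\E\big[(S^*)^p\mid X_0,W\big]\le Ch^{(p+1)/2}\,V_*^{2p}\,\frac1N\sum_{k<N}(1+|\xi_k|)^{13p}.
\]
This holds for every $p$, so Lemma~\ref{lem:stab} applies. Because $\Lambda$ is a function of $(X_0,W)$, the same conditional bound gives $\E[\Lambda^p(h+S^*)^p]\le Ch^{(p+1)/2}$.
\end{proof}

\subsection{The Block Coupling and its Properties}

\paragraph{Transport along a Subspace.}
Let $F$ be a subspace of a Euclidean space, with orthogonal projection $\Pi$, and let $\nabla_F=\Pi\nabla$. The Ornstein--Uhlenbeck semigroup along $F$ is
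\[
Q_t\varphi(z)=\int\varphi\Big((I-\Pi)z+e^{-t}\Pi z+\sqrt{1-e^{-2t}}\,\Pi\xi\Big)\gamma(d\xi),\qquad 0\le t\le\infty.
\]
It is self-adjoint with respect to $\gamma$. Norms of functions are taken in $L^q(\gamma)$. Gaussian integration by parts shows that $\nabla_FQ_t\varphi$ is given by the same integral with the extra factor $a(t)\Pi\xi$, where $a(t)=(e^{2t}-1)^{-1/2}$. H\"older's inequality then gives
\begin{equation}\label{grad}
\|\nabla_FQ_t\varphi\|_q\le C_q\,a(t)\,\|\varphi\|_q,\qquad 1<q\le\infty.
\end{equation}
Note that $\int_0^\infty a(t)\,dt<\infty$.

The next lemma is the heat-flow transport of \cite{OV,KM}, applied along $F$. It is proved in \S\ref{sec:aux}.

\begin{lemma}[Heat-Flow Transport]\label{lem:flow}
Let $f=\varphi_1+\varphi_2$ be a probability density with respect to $\gamma$, with $\varphi_1,\varphi_2$ bounded and $f\ge1/2$. There is a coupling of $Z\sim f\gamma$ and $Z'\sim(Q_\infty f)\gamma$ such that $Z-Z'\in F$ and $|Z-Z'|\le R_1+R_2$, where $R_1,R_2\ge0$ and
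\[
\|R_j\|_q\le2\int_0^\infty\|\nabla_FQ_t\varphi_j\|_q\,dt\qquad(j=1,2,\quad 1<q<\infty).
\]
\end{lemma}

\paragraph{One Block.}
Fix $m\ge2$ and run $m$ steps from $X_0=x$. Define the effective noise $\eta=(\eta_0,\dots,\eta_{m-1})\in(\R^n)^m$ by
\[
X_{j+1}=X_j-h\nabla U(x)+\sigma\eta_j,
\]
with the drift frozen at $x$. We couple $\eta$ to a Gaussian vector in such a way that the sums of their components are much closer than the vectors need be. The proof first smooths the singular part of the law for a short time, a step borrowed from the theory of optimal matching \cite{AST,Le}.

\begin{lemma}[Coupling of One Block]\label{lem:block}
Let $x\in\cO_h(2)$ and write $V=V(x)$. The inputs of the block can be coupled with a standard Gaussian vector $\xi'\in(\R^n)^m$ and variables $R_1,R_2\ge0$, measurably in $x$, so that the following hold.
\begin{description}
\item[A)] $|\eta-\xi'|\le R_1+R_2$ and $|\sum_j(\eta_j-\xi'_j)|\le\sqrt m\,R_2$.
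\item[B)] For all $1<q<\infty$,
\[
\|R_1\|_q\le CV^{2m}\big(\eps^{1/q+1/n}+\eps\log(1/h)\big),\qquad
\|R_2\|_q\le CV^{2m}\big(h+\eps^{m/q}\big).
\]
\item[C)] $\sigma\,|\E\sum_j(\eta_j-\xi'_j)|\le CV^{2m}h^2$.
\end{description}
\end{lemma}

\begin{proof}
Let $\cK=\{z\in(\R^n)^m:|z|\le\frac12h^{-1/8}\}$ and $b=h\nabla U(x)/\sigma$, so that $|b|\le1$. Outside an event of probability $O(h^\infty)$, all $|\xi_j|$ are at most $h^{-1/9}$. In that case \eqref{loc} and induction give
\[
|X_{j+1}-X_j|\le\sigma(1+|\xi_j|),\qquad |X_j-x|\le h^{1/4},\qquad \eta\in\cK.
\]
By Lemma~\ref{lem:energy} and Assumption~\ref{sa}(A), every moment of $X_j$, $\nabla U(X_j)$ and $\eta$ is bounded by a power of $1/h$. The exceptional event therefore contributes $O(h^\infty)$ to each expectation below.

\emph{Step 1: the mean.}
If $|X_j-x|\le h^{1/4}$, Lemma~\ref{lem:rej} gives
\begin{align*}
\E[X_{j+1}-X_j\mid X_j]
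&=-h\nabla U(X_j)-\int r_h(X_j,\xi)\big(\sigma\xi-h\nabla U(X_j)\big)\gamma(d\xi)\\
&=-h\nabla U(X_j)+O(V^2h^2).
\end{align*}
Hence $|\E(X_j-x)|\le CV^2h$. Also $\E|X_j-x|^2\le Ch$, so Taylor's formula yields $|\E\nabla U(X_j)-\nabla U(x)|\le CV^3h$. Summing over $j$ gives $\sigma|\E\sum_j\eta_j|\le CV^3h^2$. This proves (C) for any coupling.

\emph{Step 2: the law of $\eta$.}
For $z\in\cK$ put
\[
\hat x_j(z)=x+\sigma\sum_{l<j}(z_l-b),\qquad
u_j(z)=\frac h\sigma\big(\nabla U(\hat x_j(z))-\nabla U(x)\big).
\]
Then $|\hat x_j-x|\le h^{1/4}$ and $|u_j|\le CVh(1+|z|)\le1$. On $\{\eta\in\cK\}$ we have $X_j=\hat x_j(\eta)$. A rejection at step $j$ gives $\eta_j=b$, and an acceptance gives $\eta_j=\xi_j-u_j(\eta)$, where $u_j$ depends only on earlier components.

For $J\subset\{0,\dots,m-1\}$, let $\Gamma_J$ be the product measure with factor $\delta_b$ for $j\in J$ and factor $\gamma$ for $j\notin J$. Condition on the steps one at a time. On the event that $\eta\in\cK$ and $J$ is the set of rejected steps, the law of $\eta$ is $w_J\Gamma_J$, where
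\[
w_J(z)=\one_\cK(z)\prod_{j\in J}\rho_h(\hat x_j)
\prod_{j\notin J}\big(1-r_h(\hat x_j,z_j+u_j)\big)\,e^{-\langle z_j,u_j\rangle-|u_j|^2/2}.
\]
On $\cK$ we have $V^2h(1+|z|)^3\le Ch^{1-1/10-3/8}\to0$. Lemma~\ref{lem:rej} therefore gives
\begin{equation}\label{w}
|w_\emptyset-1|\le CV^2h(1+|z|)^3\le\tfrac14\ \text{ on }\cK,\qquad w_J\le CV^{2m}\eps^{|J|}.
\end{equation}

\emph{Step 3: smoothing the singular parts.}
Take $F=\{z:\sum_jz_j=0\}$, and call $J$ \emph{proper} if $0<|J|<m$. For proper $J$ and $0<t\le\infty$, we claim that $\Gamma_JQ_t$ has a density $k_{J,t}$ with respect to $\gamma$ satisfying
\begin{equation}\label{ker}
k_{J,t}\le C(1\wedge t)^{-n|J|/2}.
\end{equation}
Let $Z\sim\gamma$, and draw $Z'$ from $Q_t(Z,\cdot)$. Then $\Gamma_JQ_t$ is the law of $Z'$ given $Z_J:=(Z_j)_{j\in J}=(b,\dots,b)$. By reversibility, $Z_J$ given $Z'$ is Gaussian with covariance
\[
(1-e^{-2t})\,(\delta_{jl}-1/m)_{j,l\in J}\otimes I_n .
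\]
Its determinant is $(1-e^{-2t})^{n|J|}(1-|J|/m)^n$, which is positive because $J$ is proper. By Bayes' formula, $k_{J,t}$ is the ratio of the conditional and unconditional densities of $Z_J$ at $(b,\dots,b)$. Since $|b|\le1$, this proves \eqref{ker}.

Set $\tau=\eps^{2/n}$ and define $\eta'$ as follows. With probability $p_0=\gamma(\cK^c)=O(h^\infty)$, independently of everything else, draw $\eta'$ from $\gamma(\cdot\mid\cK^c)$. Otherwise:
\begin{enumerate}
\item[(a)] if $\eta\in\cK$ and $J=\emptyset$, put $\eta'=\eta$;
\item[(b)] if $\eta\in\cK$ and $J$ is proper, draw $\eta'$ from $Q_\tau(\eta,\cdot)$;
\item[(c)] if $\eta\notin\cK$ or $|J|=m$, draw $\eta'$ independently from $\gamma$.
\end{enumerate}
The condition in (c) has probability $p_1\le CV^{2m}\eps^m$.

Let $R_1'$ equal $|\eta-\eta'|$ in case (b) and zero otherwise, and let $R_2'=|\eta-\eta'|-R_1'$. In case (b), $\eta-\eta'\in F$ and $|\eta-\eta'|\le\tau|\eta|+\sqrt{2\tau}\,|\xi|$ for an independent standard Gaussian $\xi$. When $|J|=m$, $\eta$ is bounded. So \eqref{w} gives
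\[
\|R_1'\|_q\le CV^{2m}\eps^{1/q}\sqrt\tau=CV^{2m}\eps^{1/q+1/n},\qquad
\|R_2'\|_q\le CV^{2m}\eps^{m/q}.
\]
The law of $\eta'$ is $f\gamma$ with $f=\varphi_1+\varphi_2$, where
\[
\varphi_1\gamma=(1-p_0)\sum_{J\text{ proper}}(w_J\Gamma_J)Q_\tau,\qquad
\varphi_2=\one_{\cK^c}+(1-p_0)(w_\emptyset+p_1).
\]
By \eqref{w} and \eqref{ker}, both functions are bounded, $f\ge1/2$, and
\begin{equation}\label{phi2}
\|\varphi_2-1\|_q\le CV^{2m}h.
\end{equation}

\emph{Step 4: transport with the sum held fixed.}
Put $n_q=\frac n2(1-\frac1q)$. As $k_{J,t}$ is a probability density, $\|k_{J,t}\|_q\le\|k_{J,t}\|_\infty^{1-1/q}$. Moreover $\eps\tau^{-n_q}=\eps^{1/q}\le1$. Thus, for $0\le t\le\infty$,
\begin{equation}\label{phi1}
\begin{aligned}
\|Q_t\varphi_1\|_q&\le CV^{2m}\sum_{J\text{ proper}}\big[\eps\,(1\wedge(\tau+t))^{-n_q}\big]^{|J|}\\
&\le CV^{2m}\eps\,(1\wedge(\tau+t))^{-n_q}.
\end{aligned}
\end{equation}
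Lemma~\ref{lem:flow} couples $\eta'$ with $\eta''\sim(Q_\infty f)\gamma$ so that $\eta'-\eta''\in F$ and $|\eta'-\eta''|\le R_1''+R_2''$. From \eqref{grad} and \eqref{phi2} we get $\|R_2''\|_q\le CV^{2m}h$. Writing $Q_t=Q_{t/2}Q_{t/2}$ and using \eqref{grad} and \eqref{phi1},
\begin{align*}
\|R_1''\|_q&\le CV^{2m}\eps\int_0^\infty a(t/2)\,(1\wedge(\tau+t/2))^{-n_q}\,dt\\
&\le CV^{2m}\eps\big(\tau^{1/2-n_q}+\log(1/\tau)\big).
\end{align*}
The last inequality comes from splitting the integral at $\tau$ and $1$. By the choice of $\tau$, we have $\eps\tau^{1/2-n_q}=\eps^{1/q+1/n}$.

\emph{Step 5: correcting the sum.}
The density $Q_\infty f$ is bounded and at least $1/2$. By \eqref{phi2} and \eqref{phi1}, $\|Q_\infty f-1\|_q\le CV^{2m}h$. Apply Lemma~\ref{lem:flow} and \eqref{grad} to this density, now with the whole space in place of $F$. This couples $\eta''$ with $\xi'\sim\gamma$ so that $\|\eta''-\xi'\|_q\le CV^{2m}h$.

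Glue the three couplings together and set
\[
R_1=R_1'+R_1'',\qquad R_2=R_2'+R_2''+|\eta''-\xi'|.
\]
Then (B) and the first part of (A) hold. Displacements in $F$ leave the sum of the components unchanged, which gives the second part of (A). All the kernels and flows used are Borel in $x$, and the conditional laws used in gluing can be chosen measurably in this parameter.
\end{proof}

\paragraph{Strong Accuracy.}
We use the Burkholder--Rosenthal inequality \cite{Bu}. For martingale differences $\Delta_i$, with $\E[\Delta_i\mid\mathcal G_i]=0$, and $q\ge2$, it states that
\[
\Big\|\max_j\Big|\sum_{i<j}\Delta_i\Big|\Big\|_q\le
C_q\Big\|\sum_i\E\big[|\Delta_i|^2\mid\mathcal G_i\big]\Big\|_{q/2}^{1/2}
+C_q\Big(\sum_i\E|\Delta_i|^q\Big)^{1/q}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Attach an independent uniform variable to each block. Let $\mathcal G_i$ be generated by $X_0$, by $W$ up to time $s_i$, and by the uniform variables of the earlier blocks. In block $i$ put
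\[
\xi'_j=h^{-1/2}\big(W(t_{im+j+1})-W(t_{im+j})\big),\qquad 0\le j<m.
\]
If $x_i\in\cO_h(2)$, take the coupling of Lemma~\ref{lem:block} at $x=x_i$. Use the uniform variable to sample the inputs and $(R_{1,i},R_{2,i})$ from their conditional law given $\xi'$. If $x_i\notin\cO_h(2)$, use synchronous inputs and put $R_{1,i}=R_{2,i}=0$.

The vector $\xi'$ is standard Gaussian and independent of $\mathcal G_i$. Hence, given $\mathcal G_i$, the inputs of the block have the required product law, and the whole sequence of inputs is admissible. When $\chi_i=1$, Lemma~\ref{lem:block} holds conditionally on $\mathcal G_i$, and $d_i=\sigma\sum_j(\eta_j-\xi'_j)$.

Split $\chi_id_i$ into its conditional mean and a martingale difference. By \eqref{chi}, Lemmas~\ref{lem:sol} and~\ref{lem:block}, and the inequality above, for $q\ge2$,
\begin{equation}\label{Sstar}
\begin{aligned}
\|S^*\|_q&\le C\Big[Mh^2+\sigma M^{1/2}\big(h+\eps^{m/2}\big)+\sigma M^{1/q}\big(h+\eps^{m/q}\big)\Big]\\
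&\le C\Big(h+h^{\frac12+\frac{3m-2}{2q}}\Big).
\end{aligned}
\end{equation}
So Lemma~\ref{lem:stab} applies. At $q=3m-2$ the right side is $Ch$. H\"older's inequality then gives $\|\Lambda(h+S^*)\|_p\le Ch$ for $p<3m-2$. This proves the bound at the ends of the blocks.

For $k=im+j$ with $0\le j\le m$,
\[
X_k-Y(t_k)=e_i-jh\nabla U(x_i)+\int_{s_i}^{t_k}\nabla U(Y)\,dt+\sigma\sum_{l<j}(\eta_l-\xi'_l).
\]
On $\Omega_h$ it follows that
\[
|X_k-Y(t_k)|\le\Lambda(h+S^*)+ChV_*+\sigma\sqrt m\,\chi_i(R_{1,i}+R_{2,i}).
\]
With $q=3m-2$, we have $\sigma\|\max_i\chi_iR_{2,i}\|_q\le C\sigma M^{1/q}(h+\eps^{m/q})\le Ch$. For $p>1$, the remaining term satisfies
\begin{align*}
\sigma\|\chi_iR_{1,i}\|_p&\le C\Big(h^{\frac12+\frac3{2p}+\frac3{2n}}+h^2\log(1/h)\Big),\\
\sigma\big\|\max_i\chi_iR_{1,i}\big\|_p&\le C\Big(h^{\frac12+\frac1{2p}+\frac3{2n}}+h^{2-1/p}\log(1/h)\Big),
\end{align*}
since the maximum costs at most a factor $M^{1/p}$. Both logarithmic terms are $O(h)$, which proves the theorem for $p>1$. For $p=1$, use any $p'>1$ close enough to $1$ that $\nu^*_{p'}=1$.
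\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Rejections Do Occur}

Fix a connected component $\cO_0$ of $\cO$ with $\PP(X_0\in\cO_0)>0$. For every nonempty open $A\subset\cO_0$,
\begin{equation}\label{supp}
\inf_{T/2\le t\le T}\PP(Y(t)\in A)>0.
\end{equation}
Indeed, each probability is positive by Girsanov's theorem in a tube around a path in $\cO_0$, and it is lower semicontinuous in $t$ by Fatou's lemma.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
There is $z_0\in\cO_0$ with $D^2U(z_0)\nabla U(z_0)\ne0$. In particular $D^2U(z_0)\ne0$ and $\Theta(z_0,\cdot)\not\equiv0$.
\end{lemma}

\begin{proof}
Otherwise $|\nabla U|$ is constant on $\cO_0$. The sets $\cO_0\cap\{U\le E\}$ are compact, so $U$ has a minimum on $\cO_0$ and this constant is zero. Then $U$ is constant on $\cO_0$. This makes $\cO_0$ both open and compact, which is impossible.
\end{proof}

Write $B_r$ for the closed ball of radius $r$ about $z_0$. The polynomial $\Theta(z_0,\cdot)$ is odd and nonzero, so it is positive somewhere in $\{1<|\xi|<2\}$. By Lemma~\ref{lem:rej} we can fix $\varrho,c>0$ with $B_{4\varrho}\subset\cO_0$ and
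\begin{equation}\label{rejlow}
\int_{1\le|\xi|\le2}r_h(x,\xi)\,\gamma(d\xi)\ge c\eps\qquad(x\in B_\varrho).
\end{equation}

\begin{lemma}[The First Rejection]\label{lem:first}
In the synchronous coupling, let $A_k$ be the event that the first rejection occurs at step $k$ and that
\[
X_k\in B_\varrho,\qquad |X_k-Y(t_k)|\le h^{3/4},\qquad 1\le|\xi_k|\le2.
\]
Then $\PP(A_k)\ge c\eps$ whenever $T/2\le t_k\le T$.
\end{lemma}

\begin{proof}
The probability of a rejection before step $k$ is at most
\[
\sum_{l<k}\E[\chi_l\rho_h(X_l)]+\PP(\Omega_h^c)\le Ch^{1/2}.
\]
The upper bound of Theorem~\ref{thm:sync} with $p=1$ gives $\PP(|X_k-Y(t_k)|>h^{3/4})\le Ch^{1/4}$. By \eqref{supp}, $\PP(Y(t_k)\in B_{\varrho/2})$ is bounded below. So with probability bounded below there has been no rejection and the first two displayed conditions hold. This event is independent of $(\xi_k,\zeta_k)$, and \eqref{rejlow} finishes the proof.
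\end{proof}

\subsection{The Synchronous Coupling}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sync}]
Choose $T_0\in(0,T/2)$ with $T_0\sup_{B_{4\varrho}}|\nabla U|\le\varrho/2$, and let $k<N$ satisfy $t_k\ge T-T_0$. Let $A_k'$ be the part of $A_k$ on which $|\nabla U(Y(t))|\le h^{-1/4}$ for all $t\le t_{k+1}$. By Lemma~\ref{lem:sol}, we still have $\PP(A_k')\ge c\eps$. On $A_k'$,
\[
\sigma/2\le|X_{k+1}-Y(t_{k+1})|\le3\sigma,
\]
and both points lie in $B_{2\varrho}$.

Condition on the past up to $t_{k+1}$, on the event $A_k'$. Let $\hat Y$ solve \eqref{sde} from $\hat Y(t_{k+1})=X_{k+1}$ with the same $W$. With conditional probability at least some $c_1>0$,
\[
\sqrt{2/\beta}\,|W(t)-W(t_{k+1})|\le\varrho\qquad\text{for all }t\in[t_{k+1},T].
\]
In that case $Y$ and $\hat Y$ stay in $B_{4\varrho}$, where $\nabla U$ is Lipschitz. Gronwall's inequality, applied backward in time to their difference, gives $|\hat Y(t_N)-Y(t_N)|\ge c_2\sigma$.

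The upper bound with $p=1$ is uniform over starting points in $B_\varrho$. Hence the conditional probability that $|X_N-\hat Y(t_N)|>c_2\sigma/2$ is at most $Ch^{1/2}\le c_1/2$. The events $A_k'$ are disjoint, and there are at least $T_0/(2h)$ of them. Therefore
\[
\PP\big(|X_N-Y(t_N)|\ge c_2\sigma/2\big)\ge ch^{1/2},
\]
which gives $\cE_p\ge ch^{1/2+1/(2p)}$.
\end{proof}

\subsection{Arbitrary Couplings}

Theorem~\ref{thm:lower} follows from the next two lemmas, because $\cE_p^*\ge\cE_p\ge\cE_1$, and $\nu_p=\nu_p^*=1$ when $n\le3$.

\begin{lemma}[Obstruction from the Atom]
If $n\ge4$, every coupling satisfies
\[
\cE_p\ge ch^{\frac12+\frac3{2p}+\frac3{2n}},\qquad \cE_p^*\ge ch^{\frac12+\frac1{2p}+\frac3{2n}}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:first} yields two facts that depend only on the law of the chain:
\[
\PP(X_N=X_{N-1})\ge c\eps,\qquad \PP(X_{k+1}=X_k\text{ for some }k<N)\ge ch^{1/2}.
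\]
For a constant $\delta>0$, put $\ell=\delta\eps^{1/n}$ and $I_k=\{|Y(t_{k+1})-Y(t_k)|\le\sigma\ell\}$. Since $n\ge4$, we have $\sigma\ell\ge c\delta h^{7/8}$. The drift moves $Y$ by at most $hKV_*$ in one step, and this exceeds $\sigma\ell$ with probability $O(h^\infty)$. Thus
\[
\PP(I_k)\le\gamma(|\xi|\le2\ell)+O(h^\infty)\le C\delta^n\eps+O(h^\infty).
\]
Fix $\delta$ small. Then, in any coupling, the events $N_k=\{X_{k+1}=X_k\}\setminus I_k$ satisfy
\[
\PP(N_{N-1})\ge c\eps/2,\qquad \PP\Big(\bigcup_{k<N}N_k\Big)\ge ch^{1/2}/2.
\]
On $N_k$ we have $|X_k-Y(t_k)|+|X_{k+1}-Y(t_{k+1})|\ge\sigma\ell$. Hence $\cE_p\ge c\sigma\ell\,\eps^{1/p}$ and $\cE_p^*\ge c\sigma\ell\,h^{1/(2p)}$.
\end{proof}

\begin{lemma}[Obstruction from the Weak Error]
Every coupling satisfies $\cE_1\ge ch$.
\end{lemma}

\begin{proof}
Choose $\phi\in C_c^\infty(\cO_0)$ with $\nabla\phi(z_0)=0$ and $D^2\phi(z_0)=D^2U(z_0)$. Then $L\phi\in C_c^2$. For a Markov kernel $P$, define the residual of the trapezoidal rule,
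\[
\mathcal T_P=h^{-2}\Big[P\phi-\phi-\frac h2\big(L\phi+PL\phi\big)\Big].
\]
If $P$ is the exact kernel of \eqref{sde} at time $h$, Dynkin's formula shows that $\mathcal T_P$ is bounded uniformly in $h$ and tends to zero locally uniformly on $\cO$.

For the Euler kernel $\tilde P$, Taylor expansion gives, locally uniformly,
\begin{align*}
\tilde P\phi&=\phi+hL\phi+h^2\Big[\tfrac12D^2\phi[\nabla U,\nabla U]-\tfrac1\beta\nabla U\cdot\nabla\Delta\phi+\tfrac1{2\beta^2}\Delta^2\phi\Big]+o(h^2),\\
\tilde PL\phi&=L\phi+hL^2\phi+o(h).
\end{align*}
Expanding $L^2\phi$, we obtain
\[
\mathcal T_{\tilde P}\to\beta^{-1}\operatorname{tr}(D^2U\,D^2\phi)
-\tfrac12\big\langle D^2U\nabla U-\beta^{-1}\nabla\Delta U,\nabla\phi\big\rangle .
\]
Let $P_h$ be the kernel of \eqref{mala}. For $\psi\in C_c^1(\cO)$, Lemma~\ref{lem:rej} gives, locally uniformly,
\[
h^{-2}(P_h-\tilde P)\psi(x)\to-\sqrt{2/\beta}\int\Theta_+(x,\xi)\,\langle\xi,\nabla\psi(x)\rangle\,\gamma(d\xi).
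\]
Apply this to $\phi$ and $L\phi$. It follows that $\mathcal T_{P_h}$ converges locally uniformly to
\[
\mathcal A=\beta^{-1}\operatorname{tr}(D^2U\,D^2\phi)+\langle v,\nabla\phi\rangle,
\]
for some continuous vector field $v$. Thus $\mathcal A\in C_c(\cO_0)$, and $\mathcal A(z_0)>0$ by Lemma~\ref{lem:nondeg}.

The function $\mathcal T_{P_h}$ is also bounded on $\cO_h(2)$, uniformly in $h$. Indeed, from a point of $\cO_h(2)$ outside a fixed compact neighbourhood of the support of $\phi$, the proposal reaches that support with probability $O(h^\infty)$. Everywhere $|\mathcal T_{P_h}|\le Ch^{-2}$, and $\PP(X_k\notin\cO_h(2))=O(h^\infty)$ for $k\le N$.

Take a nonzero Lipschitz function $\psi\ge0$ supported in $\{\mathcal A>0\}$, and let $s=T/2$. By \eqref{supp} and continuity, there is $s'\in(s,T)$ such that
\[
I=\E\Big[\psi(Y(s))\int_s^{s'}\mathcal A(Y(t))\,dt\Big]>0.
\]
With $k_0=\lfloor s/h\rfloor$ and $k_1=\lfloor s'/h\rfloor$, define for a sequence $\mathbf w=(w_k)$
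\[
\Phi(\mathbf w)=\psi(w_{k_0})\Big[\phi(w_{k_1})-\phi(w_{k_0})-\frac h2\sum_{k=k_0}^{k_1-1}\big(L\phi(w_k)+L\phi(w_{k+1})\big)\Big].
\]
By the Markov property,
\[
\E\Phi\big((X_k)_k\big)=h^2\sum_{k=k_0}^{k_1-1}\E\big[\psi(X_{k_0})\mathcal T_{P_h}(X_k)\big]=hI+o(h).
\]
The limit depends only on the law of the chain, so it can be computed in the synchronous coupling, using Theorem~\ref{thm:sync}. In the same way $\E\Phi((Y(t_k))_k)=o(h)$. Finally, $\psi$, $\phi$ and $L\phi$ are bounded and Lipschitz, so
\[
|\Phi(\mathbf w)-\Phi(\mathbf w')|\le C\Big(|w_{k_0}-w'_{k_0}|+|w_{k_1}-w'_{k_1}|+h\sum_{k\le N}|w_k-w'_k|\Big).
\]
Taking expectations in any coupling gives $hI+o(h)\le C\cE_1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The order $3/4$ is exact for the synchronous coupling, but the chain itself is more accurate. An ordinary MALA trajectory can be coupled to a solution of the SDE with root-mean-square error $O(h)$ at every grid time. The maximum error over the grid can be made $O(h)$ in mean square exactly when $n\le6$.

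Two ingredients were specific to the Metropolized chain. The acceptance rule bounds the energy along every path, which removes the need for equilibrium or truncation. A block with at least one accepted step has an absolutely continuous total displacement, which allows a rejection to be compensated within its block.

The constants depend on $n$ and $T$, and we have not tracked this dependence. The block coupling is a statement about the accuracy of the standard algorithm; we do not claim that it is cheap to simulate for a prescribed Brownian path. The inertial integrator of \cite{BV}, whose rejections reverse the momentum, is not treated here.

\section{Proof of Lemmas~\ref{lem:sol}, \ref{lem:rej} and \ref{lem:flow}}\label{sec:aux}

\paragraph{Proof of Lemma~\ref{lem:sol}.}
The drift is locally Lipschitz on $\cO$, so there is a unique solution up to the time at which it leaves every sublevel set. Put
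\[
\vartheta(t)=\frac\beta4e^{-(K/\beta+1/4)t},\qquad
\mathcal M_t=\sqrt{2/\beta}\int_0^t\vartheta\,\nabla U(Y)\cdot dW.
\]
By (B), $LU\le-\frac12|\nabla U|^2+KU/\beta$. Since $\vartheta\le\beta/4$, we also have $\frac12d\langle\mathcal M\rangle\le\frac\vartheta4|\nabla U|^2dt$. It\^o's formula gives
\[
\vartheta(t)U(Y(t))+\frac14\int_0^t\vartheta\,\big(|\nabla U|^2+U\big)(Y)\,ds
\le\frac\beta4U(Y(0))+\mathcal M_t-\frac12\langle\mathcal M\rangle_t .
\]
The process $\exp(\mathcal M-\frac12\langle\mathcal M\rangle)$ is a nonnegative local martingale. Hence the supremum of $\mathcal M-\frac12\langle\mathcal M\rangle$ over the lifetime exceeds $u$ with probability at most $e^{-u}$. It follows that the solution is global. Together with (D), it also follows that
\[
\sup_{t\le T+1}U(Y(t))+\int_0^{T+1}\big(|\nabla U|^2+U\big)(Y)\,dt
\]
has a finite exponential moment of some positive order. This gives all moments of $V_*$. For any $q$, choosing $\delta$ small enough in (C) gives $\E\exp(q\int_0^{T+1}\lambda(Y)\,dt)<\infty$. \qed

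\paragraph{Proof of Lemma~\ref{lem:rej}.}
Let $|\xi|\le h^{-1/8}$, $u=\sigma\xi-h\nabla U(x)$ and $y=x+u$. Then $|u|\le\sigma(1+|\xi|)\le h^{1/4}$, so \eqref{loc} applies and $g_h=\nabla U$ at $x$ and $y$. Expanding the squares in $q_h$ gives $r_h=1-e^{-\beta G_+}$, where
\begin{align*}
G&=U(y)-U(x)-\tfrac12\langle\nabla U(x)+\nabla U(y),u\rangle+\tfrac h4\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big)\\
&=-\frac12\int_0^1s(1-s)\,D^3U(x+su)[u,u,u]\,ds+\frac h2\int_0^1\big\langle(D^2U\nabla U)(x+su),u\big\rangle\,ds.
\end{align*}
Thus $r_h\le\beta|G|\le C(V(x)|u|^3+hV(x)^2|u|)$, which is the first bound. If $|\xi|>h^{-1/8}$, then $r_h\le1\le\eps|\xi|^{12}$, which gives the second. Since the derivatives of $U$ are continuous, the formula for $G$ shows that $\beta G/\eps\to\Theta$ locally uniformly. Hence $r_h/\eps\to\Theta_+$. \qed

\paragraph{Proof of Lemma~\ref{lem:flow}.}
Let $f_t=Q_tf\ge1/2$. For $t>0$, the function $f_t$ is smooth on each fibre $z+F$. Its derivatives along $F$ are bounded, uniformly for $t$ in compact subsets of $(0,\infty)$. The Ornstein--Uhlenbeck equation says that, on each fibre,
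\[
\partial_t(f_t\gamma)+\operatorname{div}_F(v_tf_t\gamma)=0,\qquad v_t=-\frac{\nabla_Ff_t}{f_t}.
\]
The field $v_t$ is Lipschitz along $F$, locally uniformly in $t>0$, and $|v_t|\le C\|f\|_\infty a(t)$ by \eqref{grad}.

Draw $Z_1\sim f_1\gamma$ and solve $\dot Z_t=v_t(Z_t)$ forward and backward in time. By uniqueness for the continuity equation with a Lipschitz field, $Z_t\sim f_t\gamma$ for all $t>0$. Since $a$ is integrable, $Z_t$ has limits $Z$ as $t\to0$ and $Z'$ as $t\to\infty$. Their laws are $f\gamma$ and $(Q_\infty f)\gamma$, and $Z-Z'\in F$. Moreover $|Z-Z'|\le R_1+R_2$, where
\[
R_j=\int_0^\infty\frac{|\nabla_FQ_t\varphi_j|}{f_t}(Z_t)\,dt.
\]
The $q$th moment of the integrand is
\[
\int|\nabla_FQ_t\varphi_j|^qf_t^{1-q}\,d\gamma\le2^{q-1}\|\nabla_FQ_t\varphi_j\|_q^q,
\]
and Minkowski's inequality completes the proof. \qed

\end{document}
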